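\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{The price of least squares in Bayesian $D$-optimal design for error-in-variables models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an error-in-variables model is fitted by least squares, the Bayesian $D$-optimality criterion is not concave, and only a necessary condition for optimality has been available. If the error covariance matrix has condition number $\kappa$, the optimal design for maximum likelihood has least squares efficiency at least $4\kappa/(1+\kappa)^2$. We prove that for every $\kappa>1$ no polynomial-time algorithm guarantees a larger constant unless $\mathrm{P}=\mathrm{NP}$. This holds for approximate designs in a fixed one-parameter sinusoidal model, with a finite design space and a discrete uniform prior as input. Unless $\mathrm{NP}=\mathrm{coNP}$, a larger efficiency cannot always be certified in polynomial time either. The efficiency guaranteed by the known necessary condition is exactly $\kappa(2-\kappa)$ for $\kappa<2$, and zero for $\kappa\ge2$. In contrast, if only the error covariance is uncertain, then for every $\kappa$ some saturated design has efficiency above $1/e$. This constant is best possible, and we improve it for Chebyshev and polynomial models.
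\end{abstract}

\section{Introduction}

Approximate design theory owes its success to concavity. The equivalence theorem of \citet{KW} certifies a design by a single inequality, and both the theorem and the algorithms built on it extend to Bayesian criteria (see \citet{CV}). Exact design problems can be NP-hard (see \citet{Welch} and \citet{CH}), but the difficulty there comes from the integer constraints and disappears when these are relaxed.

Concavity is lost when the estimator is not efficient and its covariance matrix has sandwich form. This happens for least squares under heteroscedasticity (see \citet{PP}) and for quantile regression (see \citet{DT}). It also happens when an error-in-variables model is fitted by least squares, that is, by orthogonal regression. \citet{KD15,KD16} developed local and Bayesian design theory for these models. They obtained an equivalence theorem for maximum likelihood, but only a necessary condition for least squares, and they carried out the Bayesian optimisation within the class of saturated designs. This leaves open whether optimal least squares designs can be found or recognised in general, and how much the restriction to saturated designs costs.

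In this paper we answer the first question sharply. Let $\kappa$ be the condition number of the error covariance matrix. An experimenter who ignores the problem and uses the maximum likelihood design is assured of the least squares efficiency $4\kappa/(1+\kappa)^2$, by the Kantorovich inequality (see \citet{BW}, \citet{Knott} and \citet{MO}). The classical examples of equality concern one given design, and do not exclude that another design does much better. Our main theorem shows that it is NP-hard to guarantee any larger constant, even when some design makes least squares almost fully efficient. This is a worst-case result over finite design spaces and discrete priors in one fixed model. We are not aware of an earlier hardness result for this criterion.

We then show that the obstruction to a guarantee free of $\kappa$ lies in the uncertainty about the regression parameters. If these are known, a saturated design attains a fixed fraction of the optimum for any prior on the error covariance. The general fraction $1/e$ comes from the lemma of \citet{DR}; see also \citet{Nikolov}. We raise it to $\pi/(2e)$ for Chebyshev systems and to $e^{-1/2}$ for weighted polynomial regression. These bounds need no condition on the variance function, unlike results showing that saturated designs are exactly optimal (see, for example, \citet{Yang}). The best constants for these two classes are at most $3/4$, and we do not determine them.

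Section 2 introduces the model and the criteria. Section 3 contains the main theorem and the sharp efficiency bound implied by the necessary condition. Saturated designs are studied in Section 4, and the bounds are evaluated in Section 5. All proofs are in the Appendix.

\section{Approximate designs and information matrices}

We consider the model with classical errors and repeated observations,
\begin{equation}\label{model}
Y_{ij}=m(x_i,\theta)+\eta_{ij},\qquad X_{ij}=x_i+\epsilon_{ij},\qquad i=1,\dots,n;\ j=1,\dots,r_i .
\end{equation}
Here $\theta\in\mathbb{R}^k$, the unobserved covariates $x_i$ lie in a compact set $\X\subset\mathbb{R}^q$, and $m$ is twice continuously differentiable. The vectors $(\eta_{ij},\epsilon_{ij}^T)^T$ are independent and centred normal with positive definite covariance matrix $\Sigma$. A design $\xi$ is a probability measure on $\X$ with finite support, whose weights $w_i$ are the limiting proportions of observations at the points $x_i$. It is saturated if it has $k$ support points.

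Let $f=\partial m/\partial\theta$ and $a=(1,-(\partial m/\partial x)^T)^T$, and put
\begin{equation*}
\sigma_0=a^Ta,\qquad \sigma_1=a^T\Sigma a,\qquad g=f/\sqrt{\sigma_1},\qquad s=\sigma_1/\sigma_0 .
\end{equation*}
After linearisation and elimination of the $x_i$, the group means follow a linear model with regressors $f(x_i,\theta)$ and variances $\sigma_1/r_i$. Maximum likelihood weights them by $r_i/\sigma_1$ and least squares by $r_i/\sigma_0$. The information matrices are therefore
\begin{equation}\label{info}
M_{ML}=\int gg^T d\xi,\qquad M_{LS}=D_0D_1^{-1}D_0,\qquad D_j=\int s^{j+1}gg^T d\xi\quad(j=0,1).
\end{equation}
We set $M_{LS}=0$ if $M_{ML}$ is singular.

Let $\Pi$ be a prior for $(\theta,\Sigma)$ with compact support, on which $\Sigma$ is positive definite with condition number at most $\kappa$. For either estimation method the Bayesian $D$-criterion and the efficiency of a design are
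\begin{equation*}
\phi(\xi)=\exp\Big\{\frac1k\int\log\det M(\xi,\theta,\Sigma)\,d\Pi\Big\},\qquad \eff(\xi)=\frac{\phi(\xi)}{\sup\phi},
\end{equation*}
where the supremum is over all designs. We assume that $\sup\phi_{ML}>0$. The price of least squares is measured by the ratio $\rho=\sup\phi_{LS}/\sup\phi_{ML}$. The following lemma is classical.

\begin{lemma}\label{kant}
Let $K(\kappa)=4\kappa/(1+\kappa)^2$. If $M_{ML}$ is nonsingular, then
$$K(\kappa)M_{ML}\preceq M_{LS}\preceq M_{ML}$$
in the Loewner order, with $M_{LS}=M_{ML}$ if the design is saturated.
\end{lemma}

\begin{remark}\label{version}{\rm
The integrand of $D_1$ in \eqref{info} is $\sigma_1\sigma_0^{-2}ff^T$, whereas \citet{KD16} display $\sigma_1\sigma_0^{-1}ff^T$. The square is needed, since the two estimators coincide when $\Sigma$ is the identity. Remark \ref{other} covers their version. The sign in the vector $a$ also differs from theirs, which matters only for correlated errors.}
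\end{remark}

\begin{remark}\label{realise}{\rm
Let $q=1$ and $m(x,\theta)=m_0(x)+\theta^Tf(x)$ at $\theta=0$. By interpolating $m_0'$ and $f$ one can prescribe, on a finite design space, any vectors $g(x_i)$ and any values $s(x_i)$ in the range of $(1,-t)\Sigma(1,-t)^T/(1+t^2)$, $t\in\mathbb{R}$.}
\end{remark}

\section{Bayesian $D$-optimal designs for least squares}

By Lemma \ref{kant},
\begin{equation}\label{easy}
K(\kappa)\le\rho\le1,\qquad \eff_{LS}(\xi)\ge K(\kappa)\,\eff_{ML}(\xi).
\end{equation}
The least squares efficiency $K(\kappa)$ can thus be reached, and certified, by solving the concave maximum likelihood problem. Our main result shows that this is the limit.

\begin{theorem}\label{main}
Let $\Sigma$ be a positive definite $2\times2$ matrix with condition number $\kappa>1$, and write $K=K(\kappa)$. There is a constant $\beta$, depending only on $\Sigma$, for which the following holds in model \eqref{model} with
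\begin{equation}\label{sine}
m(x,\theta)=\beta x+\sin(2\pi\theta x).
\end{equation}
Let the input consist of a finite set $\X$ of integers and a finite set $\Theta$ of rationals, written in binary, and let the prior be uniform on $\Theta$. Fix $0<\epsilon<(1-K)/2$.
\begin{itemize}
\item[(a)] There are inputs with $\rho\ge1-\epsilon$ and inputs with $\rho\le K+\epsilon$, and it is NP-hard to distinguish between them.
\item[(b)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns for every input a design with $\eff_{LS}\ge K+\epsilon$.
\item[(c)] Unless $\mathrm{NP}=\mathrm{coNP}$, there is no polynomial-time test which accepts only designs with $\eff_{LS}\ge K+\epsilon$ and which, for every input, accepts some design of polynomial length. This remains true if the test may use an auxiliary certificate of polynomial length.
\end{itemize}
\end{theorem}

For uncorrelated errors with variances $\sigma_\eta^2$ and $\sigma_\epsilon^2$ one can take $\beta=\sigma_\eta/\sigma_\epsilon$. Part (a) shows, without any complexity assumption, that for some priors no design recovers an appreciable part of the Kantorovich loss. Part (c) explains the lack of a general equivalence theorem. For maximum likelihood the maximum of the sensitivity function certifies efficiencies arbitrarily close to one, and (c) excludes every efficiently computable substitute.

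The necessary condition of \citet{KD16} says that the directional derivatives of the criterion are nonpositive. For the matrices \eqref{info} it reads
\begin{equation}\label{nec}
\int\big(2s\,g^TD_0^{-1}g-s^2g^TD_1^{-1}g\big)\,d\Pi\le k\qquad\text{for all }x\in\X .
\end{equation}
The next theorem gives the exact guarantee that this condition provides.

\begin{theorem}\label{stationary}
If $\kappa<2$, every design with $\phi_{LS}(\xi)>0$ that satisfies \eqref{nec} has
$\eff_{LS}(\xi)\ge\kappa(2-\kappa)$.
For each $\kappa\in(1,2)$ there is a model in which equality occurs. For each $\kappa\ge2$ there are models in which designs satisfying \eqref{nec} have arbitrarily small efficiency.
\end{theorem}

\begin{remark}\label{other}{\rm
The matrices displayed by \citet{KD16} have the form \eqref{info} with $s=\sigma_1$ and $g=f/\sqrt{\sigma_0\sigma_1}$. For that version, parts (b) and (c) of Theorem \ref{main} hold with $K$ replaced by $0$. The change needed is given at the end of the proof.}
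\end{remark}

\section{Saturated designs and specific classes of models}

The error covariance enters $M_{LS}$ only through $D_1$. This allows its prior to be replaced by a single variance function. Define
\begin{equation*}
\bar\sigma(x,\theta)=\exp\int\log\sigma_1(x,\theta,\Sigma)\,\Pi(d\Sigma\mid\theta),\qquad
\bar M(\xi,\theta)=\int\frac{ff^T}{\bar\sigma}\,d\xi ,
\end{equation*}
and let $\bar\phi$ be the Bayesian $D$-criterion formed from $\bar M$.

\begin{theorem}\label{majorant}
Every design satisfies $\phi_{LS}(\xi)\le\bar\phi(\xi)$, with equality if it is saturated. A saturated design with $\bar\phi(\xi)>0$ and
\begin{equation*}
\int\frac{f^T\bar M^{-1}(\xi,\theta)f}{\bar\sigma}\,\Pi(d\theta)\le k\qquad\text{for all }x\in\X
\end{equation*}
is Bayesian $D$-optimal for least squares among all designs.
\end{theorem}

Suppose now that $\theta$ is known. A model with $q=1$ is of {\it Chebyshev type} if $\det(f(x_1),\dots,f(x_k))$ does not change sign over $x_1<\dots<x_k$. It is of {\it polynomial type} if $f(x)=c(x)A(1,x,\dots,x^{k-1})^T$ for a real function $c$ and a nonsingular matrix $A$. The Michaelis-Menten and Emax models are of polynomial type, with $c(x)=x/(\theta_2+x)^2$ and $c(x)=1/(\theta_2+x)^2$, where $\theta_2$ is the dose of half-maximal effect. The exponential model $\theta_0+\theta_1e^{-\theta_2x}$ is of Chebyshev type.

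\begin{theorem}\label{saturated}
Let $\theta$ be known and let $\Pi$ be any prior for $\Sigma$ as in Section 2.
\begin{itemize}
\item[(a)] For every design there is one with at most $k(k+1)/2$ support points and no smaller value of $\phi_{LS}$.
\item[(b)] The best saturated design $\xi_s$ satisfies $\phi_{LS}(\xi_s)\ge\gamma\sup\bar\phi$, and hence $\eff_{LS}(\xi_s)\ge\gamma$, where
\begin{equation*}
\gamma=\begin{cases}
(k!/k^k)^{1/k}>1/e & \text{in any model},\\[2pt]
\pi/(2e) & \text{for Chebyshev type},\\[2pt]
\prod_{j=2}^k\big(1-\frac1{2j}\big)^{(j-1)/k}>e^{-1/2} & \text{for polynomial type}.
\end{cases}
\end{equation*}
If $\Sigma$ is also known, then $\rho\ge\gamma$.
\end{itemize}
\end{theorem}

The bound in (a) does not depend on the prior. In contrast, the number of support points of Bayesian designs for efficient estimators can grow without limit as the prior on $\theta$ spreads (see \citet{BD}). The bounds in (b) do not depend on $\kappa$. The last theorem limits how far they can be improved.

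\begin{theorem}\label{limits}
For every $\epsilon>0$ there is a model with known $\theta$ and $\Sigma$ and a finite design space for which $\rho\le1/e+\epsilon$. For every $k\ge2$ and $\epsilon>0$ there is such a model of polynomial type with $\rho\le(3/4)^{(k-1)/k}+\epsilon$. Both statements also hold with $\eff_{LS}(\xi_s)$ in place of $\rho$.
\end{theorem}

The polynomial examples are also of Chebyshev type. Thus $1/e$ is the best constant valid for all models, and $\sqrt3/2$ is the best constant for polynomial type with $k=2$. For larger $k$ a gap remains.

\section{Numerical values of the bounds}

For uncorrelated errors and $q=1$, $\kappa$ is the ratio of the larger to the smaller error variance. Table \ref{table1} compares the two guarantees of Section 3. The examples of \citet{KD16} include $\kappa=2$ and $\kappa=4$. For these values condition \eqref{nec} by itself guarantees nothing, while the maximum likelihood design is at least $88\%$ and $64\%$ efficient. It is therefore advisable to start a numerical search from that design.

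\begin{table}[h!]
\caption{\it Guaranteed least squares efficiencies (\%), rounded down.}\label{table1}
\vspace{0.3cm}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\kappa$ & 1.25 & 1.5 & 2 & 4 & 10\\
\hline
Maximum likelihood design & 98.7 & 96.0 & 88.8 & 64.0 & 33.0\\
Design satisfying \eqref{nec} & 93.7 & 75.0 & 0 & 0 & 0\\
\hline
\end{tabular}
\end{table}

Table \ref{table2} evaluates the bounds of Section 4. For known $\theta$ and any prior on the error covariance, the best saturated design is at least $86\%$ efficient in the Michaelis-Menten model and at least $80\%$ efficient in the Emax model.

\begin{table}[h!]
\caption{\it Bounds (\%) on the worst-case efficiency of the best saturated design for known $\theta$, truncated to one decimal.}\label{table2}
\vspace{0.3cm}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$k$ & 2 & 3 & 4 & $\to\infty$\\
\hline
Any model, lower bound & 70.7 & 60.5 & 55.3 & 36.7\\
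Polynomial type, lower bound & 86.6 & 80.4 & 76.8 & 60.6\\
Polynomial type, upper bound & 86.6 & 82.5 & 80.5 & 75.0\\
\hline
\end{tabular}
\end{table}

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Lemma~\ref{kant}}
\begin{proof}
Write $M=M_{ML}$. The block matrix with rows $(M,D_0)$ and $(D_0,D_1)$ is the second moment matrix of $(g^T,sg^T)^T$. Its Schur complement $M-M_{LS}$ is therefore nonnegative definite.

Let $\lambda_0\le\lambda_1$ be the extreme eigenvalues of $\Sigma$. Since $(s-\lambda_0)(\lambda_1-s)\ge0$,
$$D_1\preceq(\lambda_0+\lambda_1)D_0-\lambda_0\lambda_1M\preceq\frac{(\lambda_0+\lambda_1)^2}{4\lambda_0\lambda_1}D_0M^{-1}D_0 .$$
The second step follows by expanding $(M-cD_0)M^{-1}(M-cD_0)\succeq0$ with $c=(\lambda_0+\lambda_1)/(2\lambda_0\lambda_1)$. This gives the lower bound.

For a saturated design let $G$ be the square matrix with columns $g(x_i)$. Then $D_j=G\,\mathrm{diag}(w_is(x_i)^{j+1})G^T$, so that $M_{LS}=M$.
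\end{proof}

\subsection*{Proof of Theorem~\ref{main}}
We use the hardness of label cover, which follows from \citet{ALMSS} and \citet{Raz}; for the regular form see \citet{Feige}. An instance consists of a bipartite graph with parts $U$ and $V$, in which all vertices of $U$ have degree $\Delta_U$ and all vertices of $V$ have degree $\Delta_V$, and of a map $\psi_{vu}:L_V\to L_U$ between finite label sets for each edge. A labelling of the vertices satisfies an edge if $\psi_{vu}$ sends the label of $v$ to the label of $u$. For every $\tau>0$ there are fixed degrees and label sets for which it is NP-hard to distinguish {\it positive} instances, where some labelling satisfies all edges, from {\it negative} instances, where no labelling satisfies more than a fraction $\tau$ of them.

Testing agreement through subsets of labels follows the set cover reductions of \citet{LY} and \citet{Feige}. A design, however, has arbitrary real weights and could pass such a test by letting one vertex dominate. To prevent this we run the test at many scales.

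\begin{proof}
{\it Step 1: an idealised problem.} For nonnegative $w_i,I_i$ and positive $s_i$ let
$$F(w;I,s)=\frac{(\sum w_iI_is_i)^2}{\sum w_iI_is_i^2},$$
with $0/0=0$. For $k=1$ we have $M_{LS}=F(w;g^2,s)$. By the Cauchy-Schwarz inequality, $F\le\sum w_iI_i$, and $F$ is subadditive when the points are split into groups.

Suppose that the total of $w_iI_i$ is $Z$, of which a fraction $t$ has $s_i=\kappa$ and the rest has $s_i=1$. Then $F=Zh(t)$, where
$$h(t)=\frac{(1+(\kappa-1)t)^2}{1+(\kappa^2-1)t},\qquad h\Big(\frac1{1+\kappa}\Big)=K .$$
Let $C$ be a Lipschitz constant of $h$ on $[0,1]$. Fix a rational $\alpha\in(0,1)$ and an integer $b\ge2$ such that
\begin{equation}\label{choice}
\Big\{\big(h(\alpha)+C\sqrt{2/b}\,\big)^{1/2}+2b^{-1/2}\Big\}^2\le K+\epsilon/4 .
\end{equation}
Put $\bar d=b^{2b}$ and $\tau=1/(b\bar d^{\,2})$, and take a label cover instance for this $\tau$. Replace each vertex of $V$ by $\bar d$ copies. The fraction of edges satisfied by a labelling is then an average of such fractions for the original instance. Positive and negative instances thus keep their type, and we may assume $\Delta_U\ge\bar d$.

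The design points are the $n$ pairs $(v,\ell)\in V\times L_V$. A random scenario $\omega=(d,u,T,A)$ is generated as follows:
\begin{itemize}
\item $d$ is uniform on $\{b^2,b^4,\dots,b^{2b}\}$ and, independently, $u$ is uniform on $U$;
\item $T$ is a uniform $d$-element subset of the neighbours of $u$;
\item $A\subset L_U$ contains each label independently with probability $\alpha$.
\end{itemize}
All probabilities are multiples of $1/(c_0|U|)$ for a constant integer $c_0$. By repeating scenarios we may take $\omega$ to be uniform on a list of length $c_0|U|$.

In scenario $\omega$ the point $(v,\ell)$ is {\it active} if $v\in T$, and {\it marked} if in addition $\psi_{vu}(\ell)\in A$. Let $I_\omega$ be the indicator of the active points, and let $s_\omega$ be $\kappa$ at marked points and $1$ elsewhere. For a design $w$ define
$$y_v=|V|\sum_\ell w_{v\ell},\qquad Q_\omega(w)=\frac{|V|}dF(w;I_\omega,s_\omega),\qquad R(w)=\big(\E\sqrt{Q_\omega(w)}\big)^2 .$$
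The $y_v$ have average $1$. By regularity $P(v\in T\mid d)=d/|V|$, so for every function $\chi$ on $V$,
\begin{equation}\label{regular}
\E\Big[\frac1d\sum_{v\in T}\chi(v)\,\Big|\,d\Big]=\frac1{|V|}\sum_{v\in V}\chi(v).
\end{equation}

For a positive instance take a labelling $(\ell_v)$ satisfying all edges, and let $w^*$ put weight $1/|V|$ on each point $(v,\ell_v)$. In each scenario its active points are either all marked or all unmarked. Hence $Q_\omega(w^*)=1$ for every $\omega$.

\medskip
{\it Step 2: negative instances.} We show that for a negative instance
\begin{equation}\label{sound}
R(w)\le K+\epsilon/4\qquad\text{for every design }w .
\end{equation}
Given $d$, call $v$ {\it light} if $y_v\le d/b$, {\it medium} if $d/b<y_v\le bd$, and {\it heavy} otherwise. Let $Z$, $Z'$ and $Z''$ be the sums of $y_v/d$ over the light, medium and heavy vertices of $T$. Each has expectation at most $1$ by \eqref{regular}.

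A vertex is medium for at most one of the $b$ values of $d$. Hence $\E Z'\le1/b$ and $\E\sqrt{Z'}\le b^{-1/2}$. At most $|V|/(bd)$ vertices are heavy, so $P(Z''>0)\le1/b$. The Cauchy-Schwarz inequality gives $\E\sqrt{Z''}\le b^{-1/2}$.

It remains to treat the light vertices. Give each $v$ a random label with probabilities proportional to $w_{v\ell}$, chosen arbitrarily if $y_v=0$. Let $p_{vu}$ be the law of its image under $\psi_{vu}$, and let $p_u$ be the average of $p_{vu}$ over the neighbours $v$ of $u$. If each $u$ independently receives a label from $p_u$, the expected fraction of satisfied edges is
\begin{equation}\label{collision}
\frac1{|U|}\sum_{u\in U}\sum_{r\in L_U}p_u(r)^2\le\tau .
\end{equation}
For $r\in L_U$ put
$$z_r=\frac1d\sum_{v\in T,\ v\text{ light}}y_v\,p_{vu}(r),$$
so that $\sum_rz_r=Z$. Expand $\sum_rz_r^2$ as a sum over pairs $v,v'\in T$. The terms with $v=v'$ total at most $Z/b$, because $y_v/d\le1/b$. A term with $v\ne v'$ is at most $\sum_rp_{vu}(r)p_{v'u}(r)$, and two given neighbours of $u$ both lie in $T$ with probability at most $d^2/\Delta_U^2$. By \eqref{collision},
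$$\E\sum_rz_r^2\le\frac1b+\bar d^{\,2}\tau=\frac2b .$$
The marked part of $Z$ is $Z_A=\sum_{r\in A}z_r$. Given $(d,u,T)$, it has mean $\alpha Z$ and variance at most $\sum_rz_r^2$. Thus $\E|Z_A-\alpha Z|\le\sqrt{2/b}$.

By subadditivity of $F$ and the Lipschitz bound for $h$,
$$Q_\omega(w)\le\big\{h(\alpha)Z+C|Z_A-\alpha Z|\big\}+Z'+Z'' .$$
Take square roots term by term and apply Jensen's inequality to the first term. Then \eqref{choice} gives \eqref{sound}.

\medskip
{\it Step 3: realisation in model \eqref{sine}.} The slope of the regression function is $t=\beta+2\pi\theta\cos(2\pi\theta x)$, and $f=(x/\theta)(t-\beta)$. With $a=(1,-t)^T$,
$$g^2=\frac{x^2}{\theta^2}\,G(a),\qquad G(a)=\frac{\{(\beta,1)a\}^2}{a^T\Sigma a},\qquad s=\frac{a^T\Sigma a}{a^Ta}.$$
Let $e_0,e_1$ be eigenvectors of $\Sigma$ for the eigenvalues $\lambda_0$ and $\lambda_1=\kappa\lambda_0$, scaled so that $e_j^T\Sigma e_j=1$. One of the vectors $e_0\pm e_1$ has a nonzero first coordinate. Choose $\beta$ so that $(\beta,1)^T$ is orthogonal to it. Then $G(e_0)=G(e_1)=:G_0$, and $G_0>0$ because $e_0,e_1$ span $\mathbb{R}^2$.

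Fix a small $\delta>0$. Both $G$ and $s$ are continuous functions of the line spanned by $a$. There are therefore slopes $t_0,t_1$ such that $G/G_0$ and $s/\lambda_j$ lie in $(e^{-\delta},e^\delta)$ at $t_j$. After a slight perturbation we can write
$$t_j=\beta+2\pi\nu\cos(2\pi\varphi_j),\qquad j=0,1,$$
with a positive integer $\nu$ and dyadic rationals $\varphi_j\in[0,1)$. These constants do not depend on the instance.

Number the design points by $i=1,\dots,n$ and the listed scenarios by $\omega=1,\dots,c_0|U|$. Let $\varphi_{i\omega}$ equal $\varphi_1$ if point $i$ is marked, $\varphi_0$ if it is active and unmarked, and $1/4$ if it is inactive. Let $B$ be the least power of two exceeding $B_0(|V|+c_0|U|)$, for a large constant $B_0$, and let $N=B^{n+2}$. The numbers $B\varphi_{i\omega}$ are then digits in base $B$. Define
$$x_i=N(1+B^{-i}),\qquad \theta_\omega=\nu+\frac1N\Big(\omega B^n+\sum_{l=1}^n(B\varphi_{l\omega})B^{l-1}\Big).$$
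The $x_i$ are distinct integers, the $\theta_\omega$ are distinct rationals, and all are computed in polynomial time. They form the input $(\X,\Theta)$. By construction,
$$0\le x_i/N-1\le1/B,\qquad0\le\theta_\omega-\nu\le1/B,$$
and the fractional part of $\theta_\omega x_i$ lies in $[\varphi_{i\omega},\varphi_{i\omega}+1/B)$.

Put $\tilde I=g^2\nu^2/(N^2G_0)$ and $\tilde s=s/\lambda_0\in[1,\kappa]$. If $B_0$ is large enough, then $\tilde I$ and $\tilde s/s_\omega$ lie in $[e^{-2\delta},e^{2\delta}]$ at active points. At inactive points $|\cos(2\pi\theta_\omega x_i)|\le2\pi/B$, so that $\tilde I\le\delta/|V|$. With $c_\omega=N^2G_0d/(\nu^2|V|)$ it follows that every design satisfies
\begin{gather*}
M_{LS}(w,\theta_\omega)/c_\omega\le e^{14\delta}Q_\omega(w)+\delta,\\
\frac{e^{-2\delta}}d\sum_{v\in T}y_v\le M_{ML}(w,\theta_\omega)/c_\omega\le\frac{e^{2\delta}}d\sum_{v\in T}y_v+\delta .
\end{gather*}
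For a positive instance we also have
$$M_{LS}(w^*,\theta_\omega)/c_\omega\ge\frac{e^{-8\delta}}{e^{6\delta}+\kappa^2\delta}.$$

\medskip
{\it Step 4: conclusion.} Let $c=\exp\E\log c_\omega$, and write $o(1)$ for terms that vanish as $\delta\to0$, uniformly over instances and designs. Jensen's inequality and \eqref{regular} bound $\phi_{ML}$ from above, and a design with all $y_v=1$ bounds its supremum from below. This gives $\sup\phi_{ML}/c=1+o(1)$. Since $\exp\E\log W\le(\E\sqrt W)^2$ for $W\ge0$, and $R\le1$, we also obtain
\begin{equation}\label{transfer}
\phi_{LS}(w)/c\le R(w)+o(1).
\end{equation}
For positive instances $\phi_{LS}(w^*)/c\ge1-o(1)$.

For small fixed $\delta$, positive instances therefore give $\rho\ge1-\epsilon$, and by \eqref{sound} negative instances give $\rho\le K+\epsilon$. Both types occur, as the images of satisfiable and unsatisfiable formulae. This proves (a).

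If $\delta$ is small enough, \eqref{transfer} also shows that for a positive instance every design with $\eff_{LS}\ge K+\epsilon$ has $R(w)\ge K+\epsilon/2$. The value $R(w)$ can be computed to any fixed accuracy in polynomial time. In view of \eqref{sound}, any design with $\eff_{LS}\ge K+\epsilon$ thus reveals the type of the instance, which proves (b). Finally, a design accepted by a test as in (c), together with its certificate, would be a polynomially checkable proof that an instance is negative. This would imply $\mathrm{NP}=\mathrm{coNP}$.

For Remark \ref{other}, we have $G=(t-\beta)^2/(\sigma_0\sigma_1)$ and $s=\sigma_1$. The function $G$ tends to zero both as $t\to\beta$ and as $t\to\infty$. We can therefore choose $t_0$ near $\beta$ and $t_1$ large so that the values of $G$ are equal and positive, while the ratio $\kappa'$ of the values of $s$ is arbitrarily large. At inactive points $s$ remains bounded. The proof then applies with $\kappa'$ in place of $\kappa$, and $K(\kappa')\to0$.
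\end{proof}

\subsection*{Proof of Theorem~\ref{stationary}}
\begin{proof}
Let $H=D_0^{1/2}D_1^{-1}D_0^{1/2}$. Since $\lambda_0D_0\preceq D_1\preceq\lambda_1D_0$, the eigenvalues of $sH$ lie in $[1/\kappa,\kappa]$. On this interval $2t-t^2\ge\kappa(2-\kappa)$. Hence
$$2sD_0^{-1}-s^2D_1^{-1}=D_0^{-1/2}H^{-1}(2sH-s^2H^2)D_0^{-1/2}\succeq\kappa(2-\kappa)M_{LS}^{-1}.$$
Integrate \eqref{nec} with respect to any design $\xi'$. The arithmetic-geometric mean inequality and Jensen's inequality give
$$\frac{\phi_{ML}(\xi')}{\phi_{LS}(\xi)}\le\frac1k\int\tr\{M_{LS}^{-1}(\xi)M_{ML}(\xi')\}\,d\Pi\le\frac1{\kappa(2-\kappa)} .$$
As $\phi_{LS}\le\phi_{ML}$, the bound follows.

For sharpness let $k=1$, and let $\Sigma$ have eigenvalues $1$ and $\kappa$ with eigenvectors $(1,\pm1)^T$. By Remark \ref{realise} there is a model on two points with $(g^2,s)$ equal to $(1,1)$ and $(c,\kappa)$, for any $c\ge1$. The design concentrated at the first point has efficiency $1/c$. It satisfies \eqref{nec} exactly when $c\kappa(2-\kappa)\le1$.
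\end{proof}

\subsection*{Proof of Theorem~\ref{majorant}}
\begin{proof}
By the Cauchy-Binet formula, $\det D_1$ is a polynomial in the values $\sigma_1(x_i)$ with nonnegative coefficients. Its logarithm is therefore convex in the $\log\sigma_1(x_i)$. Jensen's inequality yields
$$\int\log\det D_1\,\Pi(d\Sigma\mid\theta)\ge\log\det\bar D_1,$$
where $\bar D_1$ is formed with $\bar\sigma$ in place of $\sigma_1$. The matrix $D_0$ does not depend on $\Sigma$, and $D_0\bar D_1^{-1}D_0\preceq\bar M$ as in Lemma \ref{kant}. Thus $\phi_{LS}\le\bar\phi$. For a saturated design both steps are equalities.

Under the stated condition, every design $\xi'$ satisfies
$$\frac{\phi_{LS}(\xi')}{\phi_{LS}(\xi)}\le\frac{\bar\phi(\xi')}{\bar\phi(\xi)}\le\frac1k\int\tr\{\bar M^{-1}(\xi)\bar M(\xi')\}\,d\Pi\le1 . \qedhere$$
\end{proof}

\subsection*{Proof of Theorem~\ref{saturated}}
\begin{proof}
(a) We may assume that $\phi_{LS}(\xi)>0$ and that $f\ne0$ on the support of $\xi$. The nonnegative weight vectors $w$ on this support with $D_0(w)=D_0(\xi)$ form a bounded polytope. For the normalised design, $k\log\phi_{LS}$ equals
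$$2\log\det D_0(\xi)-\int\log\det D_1(w)\,d\Pi-k\log\sum_iw_i .$$
This function is convex on the polytope, so it is maximised at a vertex. A vertex has at most $k(k+1)/2$ nonzero coordinates.

(b) Fix points $x_1,\dots,x_n$ at which the vectors $\bar g_i=f(x_i)/\sqrt{\bar\sigma(x_i)}$ span $\mathbb{R}^k$. For a $k$-subset $S$ let $\Delta_S=|\det(\bar g_i)_{i\in S}|$ and $w_S=\prod_{i\in S}w_i$, and let $\Delta_*=\max_S\Delta_S$. Put
$$Z(w)=\det\sum_iw_i\bar g_i\bar g_i^T=\sum_Sw_S\Delta_S^2 .$$
The best saturated design on these points has $\det\bar M=k^{-k}\Delta_*^2$. By Theorem \ref{majorant} it suffices to show that $Z(w)\le(\gamma k)^{-k}\Delta_*^2$ whenever $\sum w_i=1$. In any model this follows from $\sum_Sw_S\le1/k!$.

{\it Chebyshev type.} We use the argument behind the isoperimetric inequality of \citet{Sch}. First let $k$ be even. Order the points, and let $\bar g(t)$ be the step function on $[0,1]$ that takes the value $\bar g_i$ on consecutive intervals of length $w_i$. Let $J$ be the operator on $L^2[0,1]$ with kernel $\mathrm{sgn}(t'-t)$, and let $\Omega$ be the matrix of the bilinear form $\langle\cdot,J\cdot\rangle$ on the $k$ components of $\bar g$. The formula of \citet{dB} states that the integral of $\det(\bar g(t_1),\dots,\bar g(t_k))$ over $t_1<\dots<t_k$ is the Pfaffian of $\Omega$. Since the integrand does not change sign,
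$$\Big(\sum_Sw_S\Delta_S\Big)^2=\det\Omega .$$
The functions $e^{\mathrm{i}\pi(2j-1)t}$, $j\in\mathbb{Z}$, form an orthonormal eigenbasis of $J$. Its singular values are $2/\{\pi(2j-1)\}$, $j\ge1$, each occurring twice. The components of $\bar g$ have Gram determinant $Z(w)$, so
$$\det\Omega\le Z(w)\prod_{j=1}^{k/2}\Big\{\frac2{\pi(2j-1)}\Big\}^2\le Z(w)\Big(\frac{2e}{\pi k}\Big)^k .$$
The last step uses $2\log(2j-1)\ge\int_{2j-2}^{2j}\log t\,dt$. Combining this with $Z(w)\le\Delta_*\sum_Sw_S\Delta_S$ proves the claim. For odd $k$, apply the even case to the vectors $(\bar g_i,0)$ followed by the vectors $(0,\bar g_i)$ in $\mathbb{R}^{2k}$, with weights $w_i/2$, and take square roots.

{\it Polynomial type.} We may assume that $\bar g_i=\sqrt{\mu_i}\,(1,x_i,\dots,x_i^{k-1})^T$ with $\mu_i\ge0$. Let $Z_k^*(\mu)$ be the maximum of $Z(w)$ over weights with total mass $k$. The determinant depends on $w$ through $2k-1$ moments. Minimising the total mass with these moments fixed shows that some maximiser has at most $2k-1$ nonzero weights. One of them satisfies $w_i\ge k/(2k-1)$.

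The Lagrange condition and Euler's identity give $\partial Z/\partial w_i=Z_k^*(\mu)$. By the Vandermonde formula, this derivative is $\mu_i$ times the corresponding determinant in dimension $k-1$, with $\mu_l'=\mu_l(x_l-x_i)^2$ and the remaining weights. These have total mass at most $(k-1)\,2k/(2k-1)$. Therefore
$$Z_k^*(\mu)\le\Big(1-\frac1{2k}\Big)^{-(k-1)}\mu_i\,Z_{k-1}^*(\mu').$$
Multiplying a squared minor of the reduced problem by $\mu_i$ gives a squared minor of the original one. Induction on $k$, the case $k=1$ being trivial, yields $Z_k^*(\mu)\le\gamma^{-k}\Delta_*^2$, which is the claim. Finally, $(1-\frac1{2j})^{j-1}>e^{-1/2}$ for every $j$.
\end{proof}

\subsection*{Proof of Theorem~\ref{limits}}
\begin{proof}
Take any spanning vectors $g_1,\dots,g_n$, and use the notation of the previous proof. Let
$$r=k^{-k}\Delta_*^2\big/\max\Big\{Z(w):\sum w_i=1\Big\}.$$
By Remark \ref{realise} these vectors occur in a model with $\Sigma$ equal to the identity, and there $\eff_{LS}(\xi_s)^k=r$. They also occur in a model with $s_i=\Lambda^{2^i}$, for any $\Lambda>1$, if $\Sigma=\mathrm{diag}(1,\kappa)$ and $\kappa$ is large.

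In the second model the products $s_S=\prod_{i\in S}s_i$ are distinct powers of $\Lambda$. Put $b_S=w_S\Delta_S^2$, so that $b_S\le k^{-k}\Delta_*^2$. Group each cross term in the square below with the larger of its two values of $s_S$. Summing a geometric series gives
$$\det M_{LS}=\frac{(\sum_Sb_Ss_S)^2}{\sum_Sb_Ss_S^2}\le k^{-k}\Delta_*^2\Big(1+\frac2{\Lambda-1}\Big).$$
Hence $\rho^k\to r$ as $\Lambda\to\infty$. It remains to find vectors for which $r$ is small.

For general models this is the known asymptotic sharpness of the Dvoretzky-Rogers bound (see \citet{PS}); we include a short argument. Take $n=k^2$ independent standard normal vectors and $t=\lceil\sqrt k\,\rceil$. Each $\Delta_S^2$ is distributed as a product of independent $\chi^2_1,\dots,\chi_k^2$ variables, so $\E\Delta_S^{2t}\le\prod_{j=1}^k(j+2t)^t$. By Markov's inequality and a union bound, with probability at least $3/4$,
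$$\Delta_*^2\le(4n^k)^{1/t}\prod_{j=1}^k(j+2t)=k!\,e^{o(k)} .$$
For equal weights, $Z$ is distributed as $\prod_{j=0}^{k-1}(\chi^2_{n-j}/n)$. By Chebyshev's inequality this exceeds $(1-k^{-1/4})^k$ with probability tending to one. Thus $r^{1/k}\le1/e+o(1)$ for some choice of the vectors.

For polynomial type take $x_i=L^i$ for $i=1,\dots,2k-1$, and
$$g_i=L^{-a_i}(1,x_i,\dots,x_i^{k-1})^T,\qquad a_i=\max_{1\le j\le k}(j-1)(i-j).$$
The maximum is attained at $j$ exactly when $2j-2\le i\le2j$. Dividing the $j$th coordinate by $L^{j(j-1)}$ does not change $r$. After this rescaling, $g_{2j-1}\to e_j$ and $g_{2j}\to e_j+e_{j+1}$ as $L\to\infty$, where $e_1,\dots,e_k$ now denote the unit vectors.

Changing the signs of alternate coordinates turns the limit vectors into the columns of a reduced incidence matrix of a directed graph, so $\Delta_*\to1$. Give weight $2/3$ to $e_1$, to $e_k$ and to each $e_j+e_{j+1}$, and weight $1/3$ to the other $e_j$. The total mass is $k$. The resulting matrix is tridiagonal, with diagonal $(4/3,5/3,\dots,5/3,4/3)$ and off-diagonal entries $2/3$. Its pivots are $4/3,\dots,4/3,1$, so its determinant is $(4/3)^{k-1}$. Hence $\limsup_{L\to\infty}r\le(3/4)^{k-1}$.
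\end{proof}

\end{document}
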